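# Persistent Monitoring of Poisson Events beyond Cyclic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot watches $n\ge2$ stations at which transient events arrive as independent Poisson processes with known rates. It must observe equal shares of events at all stations and minimize the largest mean delay between observations made on different visits. Yu, Karaman, and Rus solved this problem among cyclic policies and asked what happens without that restriction. For positive travel times obeying the triangle inequality, we determine the optimum over all open-loop policies, including randomized and aperiodic ones. A deterministic policy with one waiting time per station attains it, and the best cyclic policy can be worse by an arbitrarily large factor. Although the cyclic problem is NP-hard, for rational data we compute a periodic policy within $1+\epsilon$ of the open-loop optimum in time polynomial in the input length and $\log(1/\epsilon)$. For three or more planar stations in general position and almost all rates, no periodic policy is exactly optimal. Finally, we give the optimum with feedback in closed form. Feedback gains a factor of at most $e/(e-1)$, and this constant is sharp.

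## I. Introduction

A geologist has one high-speed camera and a valley full of geysers. She knows how often each geyser erupts but not when, and she records an eruption only if she is already standing beside it. She wants equally many recordings of each geyser, with short average gaps between them. The obvious plan is to walk the shortest loop through the valley over and over. If two geysers are close together, however, she might go back and forth between them before starting the long walk to the next. She might also visit some geysers more often than others, vary her waiting times, or leave as soon as she has a recording. Which of all these plans is best?

Yu, Karaman, and Rus [1] formulated this problem for a mobile robot. Their main theorem identifies the best *cyclic* policy, in which every station is visited once per period for a fixed time. They also found a three-station instance in which visiting one station twice per period is slightly better. They asked how to find the best periodic policy and whether periodic policies are best among policies without feedback. They proposed feedback as a further direction. We settle these questions for their model and their objective.

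**Related Work:** The closest work is [1]. For a given visiting order, it reduces the cyclic problem to a quasi-convex program in one variable. Choosing the order is a traveling salesman problem (TSP), and for planar stations [1] gives an approximation scheme that is polynomial for each fixed accuracy. Baykal et al. [2], [3] study related problems with unknown or changing rates, and Asghar and Smith [4] study events that need a confirming visit. Mellor et al. [5] minimize the expected time to detect an attacker who stays hidden until found. They obtain the optimum $\sum_i1/\lambda_i$ for zero travel times and analyze two families of cycles for positive ones. To our knowledge, no optimum over non-cyclic policies has been determined for the objective of [1].

In latency patrolling, the cost depends on the longest absence from a site or on the squares of the absences [6], [7]. The spacing of the visits matters for those costs. The mean delay of [1] does not depend on the spacing, and our results rely on this.

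We use two ideas from other areas. Bounding every policy by a nonlinear program in its long-run flow rates is the method of Bertsimas and Xu [8] for polling systems. The fact that a tour with many visits per site costs little more than a transportation problem comes from the high-multiplicity TSP; see Grigoriev and van de Klundert [9]. An additional difficulty here is that the benefit of a visit is not concave in its length. We show that replacing it by its concave envelope leaves the optimum unchanged.

**Contributions:** Under the assumptions of Section II, we prove the following.

1. We extend the main theorem of [1] from cyclic policies to all open-loop policies. We give the optimal value and an optimal policy, and show that the optimal observation rate is unique (Theorems 1 and 7).
2. We characterize the instances in which the policy of [1] remains optimal (Theorem 8). For $n\ge3$ planar stations in general position, no periodic policy is optimal outside a null set of rates (Theorem 9).
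3. The optimum with feedback is $\sum_i1/\lambda_i$ plus the value of an assignment problem. The worst-case price of forgoing feedback is exactly $e/(e-1)$ (Theorem 10).
4. Given any tour of length $L$, a period of at most $(1+2/\epsilon)L$ suffices to come within $1+\epsilon$ of the open-loop optimum. For rational data, near-optimal periodic policies can be computed in time polynomial in the input length and $\log(1/\epsilon)$, without solving a TSP (Theorem 11).

Section II states the problem and Section III proves the main theorem. Section IV compares the policy classes, Section V gives the algorithm, and Section VI concludes. Table I collects the notation.

**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $\lambda_i,\ \kappa_i$ | Arrival rate at station $i$, and $1/\lambda_i$ |
| $\sigma$ | $1/\sum_i\kappa_i$ |
| $\tau_{ij}$ | Travel time from $i$ to $j$ |
| $L^*$ | Length of a shortest tour |
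| $A$ | Minimum of $\sum_i\tau_{i,p(i)}$ over permutations $p$ without fixed points |
| $C(u)$ | Least cost of a circulation with throughputs at least $u$ |
| $D^*,\ D_{\rm fb}$ | Optimal delay without and with feedback |
| $\rho^*$ | Time per observed event at a station, at the open-loop optimum |

## II. Problem Statement

There are $n\ge2$ stations with independent Poisson event processes of known rates $\lambda_i>0$. We number them so that $\kappa_1=\max_i\kappa_i$. Note that $\kappa_1<1/\sigma$. The travel times $\tau_{ij}$, $i\ne j$, are positive and satisfy the triangle inequality. They need not be symmetric. Their extreme values are $\tau_{\min}$ and $\tau_{\max}$. The robot observes an event exactly when it is waiting at the station where the event occurs.

A *policy* produces a sequence of visits $(k_1,t_1),(k_2,t_2),\ldots$ with stations $k_{m+1}\ne k_m$ and waiting times $0\le t_m<\infty$. Its decisions may depend on the events observed so far and on independent randomization. A policy is

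- *open-loop* if the sequence is independent of the event processes;
- *periodic* if it repeats a fixed finite list of visits;
- *cyclic* if that list contains every station exactly once.

Up to time $H$, let $N_i(H)$ be the number of events observed at station $i$. Let $V_i(H)$ be the number of visits to $i$ that have begun, and $M_i(H)$ the number of those in which an event has been observed. The *span* of a visit is the time from its first observed event to its last, or zero if there is none. Let $S_i(H)$ be the total span at $i$ up to time $H$.

The first objective of [1] is the smallest share of observations received by a station. It takes its best value, $1/n$, when the policy is *balanced*:
$$
\lim_{H\to\infty}\frac{\mathbb E N_i(H)}{\sum_j\mathbb E N_j(H)}=\frac1n\qquad\text{for all } i.
$$
As in [1], a *delay* at station $i$ is the interval between two consecutive observed events at $i$ that belong to different visits. Delays and spans partition $[0,H]$, if the incomplete delays at the ends are included. The number of delays differs from $M_i(H)$ by at most one. The mean delay and the second objective are therefore
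$$
D_i(\pi)=\limsup_{H\to\infty}\frac{H-\mathbb E S_i(H)}{\mathbb E M_i(H)},\qquad J_2(\pi)=\max_iD_i(\pi),\tag{1}
$$
where a zero denominator gives $+\infty$.

To evaluate (1), consider a visit of fixed length $\kappa_ix$. It yields $x$ events on average, and at least one with probability $1-e^{-x}$. An instant lies in the span when the visit has events on both sides of it. The expected span is thus $\kappa_is(x)$, where
$$
s(x)=\int_0^x(1-e^{-y})(1-e^{-(x-y)})\,dy=x-2+(x+2)e^{-x}.
$$
We have $s'(x)=1-(1+x)e^{-x}$ and $s''(x)=xe^{-x}$. Put $h(x)=(1-e^{-x})/x$. The inequality $e^x\ge1+x$, and dropping the second factor in the integral, give
$$
\frac1{1+x}\le h(x)<1,\qquad 0<\frac{s(x)}x\le1-h(x)\qquad(x>0).\tag{2}
$$
If a periodic policy has period $T$, and its visits to $i$ in one period have lengths $\kappa_iy_1,\ldots,\kappa_iy_m$, then
$$
D_i(\pi)=\frac{T-\kappa_i\sum_\ell s(y_\ell)}{\sum_\ell(1-e^{-y_\ell})}.\tag{3}
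$$

**Remark.** By the strong law of large numbers, (3) is also the almost sure long-run average of the delays. For one visit of length $t_i$ per period it reads
$$
\frac2{\lambda_i}+\frac{T-t_i-t_ie^{-\lambda_it_i}}{1-e^{-\lambda_it_i}},
$$
which is the formula of [1, Lemma 3]. So (1) extends the objective of [1].

**Problem 1.** Minimize $J_2$ over all balanced open-loop policies.

**Problem 2.** Minimize $J_2$ over all balanced policies.

Restricted to cyclic policies, Problem 1 has the value $D_{\rm cyc}(L^*)$ found in [1], where
$$
D_{\rm cyc}(W)=\min_{x>0}\frac{x/\sigma+W-s(x)/\lambda_{\max}}{1-e^{-x}}.\tag{4}
$$

## III. Existence of an Optimal Policy and Uniqueness of Its Rate

### A. Existence of an Optimal Solution

A *circulation* is a family $z_{ij}\ge0$, $i\ne j$, with $\sum_jz_{ij}=\sum_jz_{ji}$ for all $i$. This common sum is the *throughput* of $i$. Define
$$
C(u)=\min\Big\{\sum_{i\ne j}\tau_{ij}z_{ij}:\ z\text{ is a circulation with throughput at least }u_i\text{ at each }i\Big\}.
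$$
For $x\in(0,\infty)^n$, write $1/x=(1/x_1,\ldots,1/x_n)$ and set
$$
R(x)=\frac1\sigma+C(1/x),\qquad F_i(x)=\frac{R(x)x_i-\kappa_is(x_i)}{1-e^{-x_i}},\qquad F(x)=\max_iF_i(x).
$$
Here $x_i$ stands for the expected number of events per visit to $i$. The quantity $R(x)$ is the waiting and travel time needed, on average, to see one event at every station.

**Theorem 1 (Optimal Open-Loop Policy).** *The optimal value of Problem 1 is*
$$
D^*=\min_{x\in(0,\infty)^n}\ \max_i\ \frac{\big(1/\sigma+C(1/x)\big)x_i-s(x_i)/\lambda_i}{1-e^{-x_i}}.\tag{5}
$$
*There is a minimizer $x^*$, with $x_i^*\le\lambda_{\min}D^*-1$ for all $i$, such that $D^*$ is attained by a deterministic balanced open-loop policy that waits exactly $x_i^*/\lambda_i$ on every visit to station $i$.*

The proof uses Lemmas 2–6. Until it is complete, $D^*$ denotes $\inf F$. We start with standard properties of $C$.

**Lemma 2.** *On $[0,\infty)^n$, the function $C$ is nondecreasing, convex, positively homogeneous, and $2\tau_{\max}$-Lipschitz in each coordinate. It satisfies $C(u)\ge\tau_{\min}\sum_iu_i$ and $C(\mathbf 1)=A$. For integer $u$, an integer optimal circulation exists. A walk with $V_i$ visits to each station $i$ has travel time at least $C(V)-2\tau_{\max}$.*

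*Proof.* Monotonicity, convexity, homogeneity, and the lower bound follow from the definition. An increase of $u_i$ can be met by adding flow on a two-station cycle through $i$, which gives the Lipschitz bound. Splitting each station into an entry and an exit turns the program into a minimum-cost circulation problem with lower bounds. Such a problem has an integer optimum when the bounds are integers [10].

A permutation without fixed points is a circulation with unit throughputs, so $C(\mathbf 1)\le A$. Conversely, every component of an integer optimum for $\mathbf 1$ is Eulerian and has at least two stations. Shortcutting its Euler circuit gives a simple cycle on those stations at no greater cost. These cycles form a permutation without fixed points.

Finally, at most two extra trips close a walk so that each of its visits is followed by a departure. The result is a feasible circulation for $V$. ∎

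The next lemma applies to every policy, with or without feedback.

**Lemma 3.** *Suppose $J_2(\pi)\le D<\infty$. Every sequence of horizons $H\to\infty$ has a subsequence along which*
$$
H^{-1}\big(\mathbb EN_i,\ \mathbb EV_i,\ \mathbb EM_i,\ \mathbb ES_i\big)\to(r_i,f_i,g_i,a_i)\qquad\text{for all }i.
$$
*Every such limit satisfies*
$$
\sum_i\kappa_ir_i+C(f)\le1,\qquad g_i\le f_i,\qquad 0\le a_i\le\kappa_i(r_i-g_i),\qquad Dg_i+a_i\ge1.\tag{6}
$$
*Consequently $D\ge1/\sigma+A$.*

*Proof.* The ratios are bounded because $M_i\le V_i\le1+H/\tau_{\min}$, $S_i\le H$, and $\mathbb EN_i\le\lambda_iH$. This gives the subsequence.

We use the compensation formula [11]: the expected number of points of a rate-$\lambda$ Poisson process in a predictable set of times is $\lambda$ times the expected length of that set. It shows that the expected time spent at $i$ is $\kappa_i\mathbb EN_i$. It also shows that the expected time spent at $i$ while the current visit has produced no event is $\kappa_i\mathbb EM_i$. Spans lie in the remaining time at $i$, so $\mathbb ES_i\le\kappa_i(\mathbb EN_i-\mathbb EM_i)$.

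By Lemma 2 and Jensen's inequality, the expected travel time is at least $C(\mathbb EV)-2\tau_{\max}$. Waiting and travel add up to $H$. Together with $M_i\le V_i$, these facts give the first three relations in (6). The last one follows from (1).

Let $U=\sum_i\kappa_i(r_i-g_i)$ and $g_{\min}=\min_ig_i$. By (6) and Lemma 2,
$$
Dg_{\min}\ \ge\ 1-U\ \ge\ \sum_i\kappa_ig_i+C(g)\ \ge\ g_{\min}(1/\sigma+A).
$$
If $g_{\min}=0$, this forces $U=1$ and $g=0$. Then $a_i\ge1$ for all $i$, so $U\ge n\ge2$, a contradiction. Dividing by $g_{\min}$ finishes the proof. ∎

Now fix a target delay $D>1/\sigma$. A visit of length $\kappa_ix$ contributes
$$
\theta_i(x)=D(1-e^{-x})+\kappa_is(x)
$$
to $D\,\mathbb EM_i+\mathbb ES_i$. Directly from the definitions,
$$
F_i(x)\le D\iff\theta_i(x_i)/x_i\ge R(x),\tag{7}
$$
and the same holds with both inequalities strict. With $b_i=\lambda_iD-1\ge b_1>0$, we have
$$
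\theta_i'(x)=\kappa_i\big(1+(b_i-x)e^{-x}\big),\qquad\theta_i''(x)=-(D-\kappa_ix)e^{-x}.
$$
So $\theta_i$ is strictly concave on $[0,b_i]$, where its slope falls from $D$ to $\kappa_i$. Beyond $b_i$ its slope is less than $\kappa_i$, and it eventually becomes convex. Let
$$
\hat\theta_i(x)=\begin{cases}\theta_i(x),&x\le b_i,\\ \theta_i(b_i)+\kappa_i(x-b_i),&x>b_i.\end{cases}
$$
This is a differentiable concave function with $\hat\theta_i\ge\theta_i$. The ratio $q_i(x)=\hat\theta_i(x)/x$ decreases strictly from $D$ to $\kappa_i$ on $(0,\infty)$. For $\rho\in(\kappa_1,D)$ we may therefore define
$$
\xi_i(\rho)=q_i^{-1}(\rho),\qquad u_i(\rho)=1/\xi_i(\rho),\qquad G_D(\rho)=\frac1\sigma+C(u(\rho))-\rho.
$$

**Lemma 4.** *Let $\pi$ be balanced and open-loop, with $J_2(\pi)\le D<\infty$. In every limit from Lemma 3, the $r_i$ have a common value $1/\rho$ with $\rho\in(\kappa_1,D)$. Moreover $\rho f_i\ge u_i(\rho)$ for all $i$, and $G_D(\rho)\le0$.*

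*Proof.* Lemma 3 gives $D>1/\sigma$. By balance the $r_i$ have a common value $r$, and $r\le\sigma$ by (6).

Let $\alpha x+\beta$ be any tangent line of $\hat\theta_i$, so that $\theta_i(x)\le\alpha x+\beta$ for all $x\ge0$. Condition on the schedule, which is independent of the events, and sum over the visits to $i$, truncated at $H$. Taking expectations gives $D\,\mathbb EM_i+\mathbb ES_i\le\alpha\,\mathbb EN_i+\beta\,\mathbb EV_i$. By (6),
$$
1\le\alpha r+\beta f_i.
$$
The tangent at $0$ is $Dx$, so $r>0$. The tangent at $b_i$ has slope $\kappa_i$, and $\kappa_ir<1$, so $f_i>0$. The tangent at $r/f_i$ now gives $1\le f_i\hat\theta_i(r/f_i)=r\,q_i(r/f_i)$.

With $\rho=1/r$, we obtain $\kappa_1<\rho\le q_i(r/f_i)<D$, and hence $\rho f_i\ge u_i(\rho)$. Multiplying the first inequality of (6) by $\rho$ gives $G_D(\rho)\le0$. ∎

The linear part of $\hat\theta_i$ corresponds to mixing ordinary visits with rare, very long ones. The key step is to show that such mixtures are never needed.

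**Lemma 5.** *Let $D>1/\sigma$ and $\rho_0=q_1(b_1)$.*

*(a) If $\rho_0\le\rho<D$, then $\xi_i(\rho)\le b_1\le b_i$ for all $i$.*

*(b) If $\kappa_1<\rho<\rho_0$ and $G_D(\rho)\le0$, then $G_D(\rho_0)<0$.*

*Proof.* See Appendix A. ∎

**Lemma 6.** *(a) The function $F$ attains its infimum, and $D^*>1/\sigma$.*

*(b) If $D>1/\sigma$ and $G_D(\rho)\le0$ for some $\rho$, then $D\ge D^*$.*

*(c) For $D=D^*$, exactly one $\rho^*$ satisfies $G_D(\rho^*)\le0$. It has $G_D(\rho^*)=0$ and $\rho^*\ge\rho_0$, and $\xi(\rho^*)$ minimizes $F$.*

*Proof.* (a) By (2), $F_i(x)\ge\kappa_i+(R(x)-\kappa_i)/h(x_i)$. Since $h(x_i)<\min(1,1/x_i)$,
$$
F_i(x)>R(x)\ge\frac1\sigma+\tau_{\min}\sum_j\frac1{x_j},\qquad F_i(x)\ge\Big(\frac1\sigma-\kappa_i\Big)x_i.
$$
So the continuous function $F$ exceeds $1/\sigma$ and has compact sublevel sets.

(b) By Lemma 5(b), we may assume $\rho\ge\rho_0$. For $x=\xi(\rho)$, Lemma 5(a) gives
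$$
\theta_i(x_i)/x_i=\rho=R(x)-G_D(\rho).
$$
Thus $F(x)\le D$ by (7). The inequality is strict if $G_D(\rho)<0$.

(c) Let $D=D^*$, let $x$ minimize $F$, and put $\rho=R(x)\in(\kappa_1,D)$. By (7), $q_i(x_i)\ge\rho$. Hence $u(\rho)\le1/x$ and $G_D(\rho)\le0$.

The strict case of (b) shows that $G_D\ge0$ on $[\rho_0,D)$. Lemma 5(b) then shows that $G_D>0$ on $(\kappa_1,\rho_0)$. So every $\rho$ with $G_D(\rho)\le0$ is a zero of $G_D$ in $[\rho_0,D)$. For such $\rho$, the vector $\xi(\rho)$ minimizes $F$ by the proof of (b).

It remains to exclude two zeros. On $[1/b_i,\infty)$, the function $u\mapsto u\theta_i(1/u)$ is increasing and has second derivative $\theta_i''(1/u)/u^3<0$. Its inverse $u_i(\rho)$ is therefore strictly convex on $[\rho_0,D)$. If $\rho'\ne\rho''$ were zeros, then for some $\delta>0$,
$$
u\Big(\frac{\rho'+\rho''}2\Big)\le(1-\delta)\,\frac{u(\rho')+u(\rho'')}2
$$
in every coordinate. By Lemma 2, $G_D$ would be negative at the midpoint, which is impossible. ∎

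*Proof of Theorem 1.* By Lemmas 4 and 6(b), every balanced open-loop policy has $J_2\ge D^*$.

For attainment, take $D=D^*$. Let $z$ be an optimal circulation for $u(\rho^*)$, let $v\ge u(\rho^*)$ be its vector of throughputs, and put $x^*=1/v$. Then $C(v)=C(u(\rho^*))$, so $R(x^*)=\rho^*$. Also $x_i^*\le\xi_i(\rho^*)\le b_1$, so $\theta_i(x_i^*)/x_i^*=q_i(x_i^*)\ge\rho^*$. By (7), $x^*$ minimizes $F$.

Write $z$ as a sum of directed cycles $\gamma$ with weights $\alpha_\gamma>0$, and fix a tour. For $K=1,2,\ldots$, take the tour once and each cycle $\lceil K\alpha_\gamma\rceil$ times. This multigraph is connected and Eulerian. Let block $K$ be an Euler circuit of it starting at station 1. The policy runs the blocks in order and waits $\kappa_ix_i^*$ on each visit to $i$.

Block $K$ has $K/x_i^*+O(1)$ visits to $i$ and lasts $K\rho^*+O(1)$. Its expected contributions to $N_i$, $M_i$, and $S_i$ are, each up to $O(1)$,
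$$
K,\qquad Kh(x_i^*),\qquad K\kappa_is(x_i^*)/x_i^*.
$$
By time $H$, only $O(\sqrt H)$ blocks have begun, and the unfinished one has $O(\sqrt H)$ visits. All errors are therefore $o(H)$. The policy is balanced and has $D_i(\pi)=F_i(x^*)$ for all $i$, so $J_2(\pi)=D^*$. ∎

### B. Uniqueness of the Optimal Observation Rate

An optimal policy cannot be unique, since any finite part of it may be changed. Its observation rate and its division of time are unique.

**Theorem 7 (Uniqueness of the Rate).** *Under every optimal policy for Problem 1, $\mathbb EN_i(H)/H\to1/\rho^*$ for all $i$. The expected fraction of time spent at station $i$ tends to $\kappa_i/\rho^*$.*

*Proof.* By Lemmas 3, 4, and 6(c), every subsequential limit of $\mathbb EN_i(H)/H$ equals $1/\rho^*$. The expected time at $i$ is $\kappa_i\mathbb EN_i(H)$. ∎

## IV. Comparison with Cyclic, Periodic, and Feedback Policies

### A. Cyclic Policies

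Let $\chi$ be the indicator vector of the stations with rate $\lambda_{\max}$, and put $A_{\max}=C(\chi)$. Then $0<A_{\max}\le A\le L^*$.

**Theorem 8 (When a Cyclic Policy Is Optimal).** *We have*
$$
D_{\rm cyc}(A_{\max})\le D^*\le D_{\rm cyc}(A).
$$
*In particular, $D^*=D_{\rm cyc}(A)$ when all rates are equal. A cyclic policy solves Problem 1 if and only if $A_{\max}=L^*$.*

*Proof.* Restricting (5) to vectors with equal coordinates gives the upper bound. The minimizer $x=\xi(\rho^*)$ has a common value $y$ at all stations of rate $\lambda_{\max}$. Hence $C(1/x)\ge A_{\max}/y$, and evaluating $F_i$ at one of these stations gives the lower bound. If $A_{\max}=L^*$, both bounds equal $D_{\rm cyc}(L^*)$.

Suppose $A_{\max}<L^*$. Let $\bar x$ attain $D_{\rm cyc}(L^*)$ in (4), and put $\bar\rho=1/\sigma+L^*/\bar x$. For $0<\delta<1$, set $x_i=\bar x$ at the stations of rate $\lambda_{\max}$ and $x_i=\bar x/(1-\delta)$ elsewhere. By convexity,
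$$
C(1/x)\le\frac{(1-\delta)A+\delta A_{\max}}{\bar x}<\frac{L^*}{\bar x},\qquad\text{so}\qquad F_i(x)<\frac{\bar\rho x_i-\kappa_is(x_i)}{1-e^{-x_i}}.
$$
At stations of rate $\lambda_{\max}$, the last expression equals $D_{\rm cyc}(L^*)$. At the others it is strictly smaller when $\delta=0$, because $\kappa_i>1/\lambda_{\max}$, and so it is smaller for small $\delta$ too. Thus $D^*<D_{\rm cyc}(L^*)$. ∎

**Remark.** For $n=2$ we have $A_{\max}=L^*$, so the policy of [1] is optimal among all balanced open-loop policies. For $n\ge3$, with symmetric travel times and a single station of largest rate, it is never optimal. Indeed, the round trip from that station to its nearest neighbor is shorter than any tour. Appendix B shows that the loss is unbounded already for four planar stations.

### B. Periodic Policies

Call the travel times *nondegenerate* if they are symmetric, all triangle inequalities among distinct stations are strict, and, when $n=4$, $\tau_{jj'}\ne\tau_{jk}+\tau_{j'k'}$ for distinct $j,j',k,k'$. Euclidean distances between planar stations are nondegenerate for almost every placement. This is what we mean by general position.

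**Theorem 9 (Periodic Policies Are Almost Never Optimal).** *Fix $n\ge3$ and nondegenerate travel times. For Lebesgue-almost every $\lambda\in(0,\infty)^n$, no periodic policy solves Problem 1.*

*Proof.* Take $D=D^*$ and write $u=u(\rho^*)$. We use the following inequality, proved in Appendix A:
$$
u_k+u_l>u_j\qquad\text{for all }j\text{ and all }k\ne l.\tag{8}
$$
Suppose a periodic policy with period $T$ is optimal. In one period, let it travel for time $W$, visit station $i$ exactly $m_i$ times, and observe on average $X$ events at each station. Then $T=W+X/\sigma$. Lemmas 4 and 6(c) give
$$
T/X=\rho^*,\qquad m_i/X\ge u_i,\qquad W/X=C(u).
$$
So the numbers of trips per period, divided by $X$, form an optimal circulation $z$ for $u$. Its support is connected. Call station $i$ *tight* if $m_i/X=u_i$.

*Step 1: at least three stations are tight.* Suppose $k$ is not tight. If $z_{ik}>0$ and $z_{kj}>0$ with $i\ne j$, then sending a little of this flow directly from $i$ to $j$ is feasible and strictly cheaper. Hence $k$ has a single neighbor $j$ in the support. This neighbor is tight, since otherwise $\{j,k\}$ would be a component.

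No other station $l$ can have $j$ as its only neighbor. If it did, the throughput of $j$ would be at least $u_k+u_l>u_j$. For $n=3$ the third station would be such an $l$, so all three stations are tight. For any $n$, distinct non-tight stations have distinct tight neighbors, so at least $n/2$ stations are tight. This settles $n\ge5$.

If $n=4$ and only two stations $j,j'$ are tight, the support is a path $k,j,j',k'$ with flow in both directions on each edge. Add $t$ to both arcs between $j$ and $j'$, and subtract $t$ from the other four arcs. This is feasible for small $t$ of either sign. It changes the cost by $2t(\tau_{jj'}-\tau_{jk}-\tau_{j'k'})$, which by nondegeneracy contradicts optimality.

*Step 2: three tight stations confine the rates to a null set.* Let $I$ be a set of three tight stations. For $i\in I$ we have $X/m_i=\xi_i(\rho^*)\le b_i$, so $m_i\theta_i(X/m_i)=T$. Equivalently,
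$$
\kappa_i=\frac{T-Dm_i(1-e^{-X/m_i})}{m_i\,s(X/m_i)}\qquad(i\in I).\tag{9}
$$
Fix $I$ and the closed walk, and hence $m$ and $W$. Substitute (9) into $T=W+X\sum_i\kappa_i$. The resulting equation is linear in $D$ with a nonzero coefficient. It expresses $D$, and then all of $\kappa$, as a smooth function of the $n-1$ positive variables $T$, $X$, and $(\kappa_l)_{l\notin I}$.

A smooth image of an open subset of $\mathbb R^{n-1}$ is null in $\mathbb R^n$. There are countably many closed walks and sets $I$, and the map $\kappa\mapsto\lambda$ preserves null sets. ∎

With Theorem 1, this answers the second question of [1]. In almost every planar instance with $n\ge3$, some deterministic open-loop policy is strictly better than every periodic one. Section V shows that periodic policies nevertheless come arbitrarily close.

### C. Feedback Policies

It was suggested in [1], with simulations, that the robot should leave a station once it has seen enough events. With a suitable route, one event is the right number.

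**Theorem 10 (Optimal Feedback Policy).** *The optimal value of Problem 2 is attained and equals*
$$
D_{\rm fb}=\sum_i\frac1{\lambda_i}+A.
$$
*No unbalanced policy has a smaller $J_2$. Furthermore,*
$$
D_{\rm fb}\le D^*\le\frac e{e-1}\,D_{\rm fb},
$$
*and no smaller constant works for all $n$, even for planar stations with equal rates.*

*Proof.* Lemma 3 gives $J_2\ge D_{\rm fb}$ for every policy. To attain it, let block $K$ be an Euler circuit from station 1 of one tour together with $K$ copies of the cycles of an optimal permutation. Run the blocks $K=1,2,\ldots$ in order, and end each visit at its first event. Then $S_i=0$ and $N_i=M_i$.

The first $\ell$ blocks contain the same number $m_\ell\sim\ell^2/2$ of visits to each station, and their travel time is $m_\ell A+O(\ell)$. The waits at $i$ are independent exponential variables of mean $\kappa_i$. By the strong law, these blocks last $m_\ell D_{\rm fb}+o(m_\ell)$ almost surely. Since $m_{\ell+1}/m_\ell\to1$, we get $M_i(H)/H\to1/D_{\rm fb}$ almost surely. Bounded convergence gives the same limit in expectation. So the policy is balanced and has $J_2=D_{\rm fb}$.

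Theorem 1 now gives $D_{\rm fb}\le D^*\le F(\mathbf 1)\le D_{\rm fb}/(1-e^{-1})$.

For sharpness, place the stations at the vertices of a regular $n$-gon of perimeter $e-2$, and let every rate be $n$. Then $\sigma=1$, $A=e-2$, and $D_{\rm fb}=e-1$. The inequality $e^{1-x}\ge2-x$ is equivalent to $x+e-2\ge e(1-e^{-x})$. By Theorem 8 and $s(x)\le x$,
$$
D^*=\min_{x>0}\frac{x+e-2-s(x)/n}{1-e^{-x}}\ge\Big(1-\frac1n\Big)e.
$$
Hence $D^*/D_{\rm fb}\to e/(e-1)$. ∎

## V. Computing a Near-Optimal Periodic Policy: Algorithm and Complexity Analysis

The policy of Theorem 1 uses ever longer blocks, so it may leave a station unattended for longer and longer. We now impose a bound $P$ on the period, which also bounds every absence.

**Theorem 11 (Periodic Policies with a Prescribed Period Bound).** *Let any tour of length $L$ and any $P>L$ be given.*

*(a) There is a balanced periodic policy with period at most $P$, one waiting time per station, and*
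$$
J_2\le\frac{P+L}{P-L}\,D^*.
$$

*(b) Suppose the rates, the travel times, $P$, and $\epsilon\in(0,1]$ are rational. Such a policy, with the bound multiplied by $1+\epsilon$, can be computed in time polynomial in the input length and $\log(1/\epsilon)$. It is output as the tour, at most $n^2$ cycles with multiplicities written in binary, and $n$ waiting times.*

For $P=(1+2/\epsilon)L$, the factor in (a) is $1+\epsilon$ and the factor in (b) is $(1+\epsilon)^2$. With this choice, a poor tour only lengthens the period.

### A. Rounding to a Periodic Policy

Given $x\in(0,\infty)^n$, define a policy $\pi(x)$ as follows. Put $K=(P-L)/R(x)$. Take an integer optimal circulation for the demands $\lfloor K/x_i\rfloor$, and split it into at most $n^2$ cycles with integer multiplicities. In each period the robot follows the tour. When the tour first meets one of these cycles, the robot goes around that cycle the required number of times. If this walk visits station $i$ a total of $m_i$ times, the robot waits $\kappa_iK/m_i$ on each of those visits.

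**Lemma 12.** *Let $D>1/\sigma$ and $0\le\delta<1$. Suppose $x\in(0,b_1]^n$ and $\theta_i(x_i)/x_i\ge(1-\delta)R(x)$ for all $i$. Then $\pi(x)$ is balanced, has period at most $P$, and satisfies*
$$
J_2(\pi(x))\le\frac{1+\delta}{1-\delta}\cdot\frac{P+L}{P-L}\,D.
$$

*Proof.* Each station yields $K$ expected events per period, so the policy is balanced. Its period is at most $K/\sigma+KC(1/x)+L=P$. The tour adds one visit to each station, so $m_i\ge K/x_i$ and $y_i:=K/m_i\le x_i\le b_1$.

Let $\mu=Kh(y_i)$ and $\nu=K\kappa_is(y_i)/y_i$ be the expected contributions of one period to $M_i$ and $S_i$. Put $Q=(1-\delta)(P-L)$. Since $q_i$ is decreasing,
$$
D\mu+\nu=Kq_i(y_i)\ge Kq_i(x_i)\ge Q.
$$
By (2), we have $\nu\le K\kappa_1$ and $D\mu\ge DK/(1+b_1)=K\kappa_1$. So $D\mu\ge\nu$, and hence $D\mu\ge Q/2$. By (3),
$$
D_i(\pi(x))\le\frac{P-\nu}\mu\le D+\frac{P-Q}\mu\le D\,\frac{2P-Q}Q.
$$
Finally, $2P-Q=P+L+\delta(P-L)\le(1+\delta)(P+L)$. ∎

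### B. The Algorithm

For $D>1/\sigma$, define a function on a box by
$$
\Phi_D(u)=\frac1\sigma+C(u)-\min_iu_i\theta_i(1/u_i),\qquad u\in\mathcal B_D=\Big[\frac1{b_1},\ \frac1{b_1}+\frac D{\tau_{\min}}\Big]^n.
$$
It is convex, because $C$ is convex and each $u_i\theta_i(1/u_i)$ is concave on this box.

**Algorithm 1.**

*Input:* the rates, the travel times, a tour of length $L$, a bound $P>L$, and $\epsilon$.

1. Solve the assignment problem for $A$. Set $\delta=\epsilon/5$, $\eta=\delta/(3\sigma)$, and $[D^-,D^+]=[D_{\rm fb},2D_{\rm fb}]$.
2. To *test* a value $D$, find a rational $u\in\mathcal B_D$ with $\Phi_D(u)\le\min\Phi_D+\eta$, and estimate $\Phi_D(u)$ to within $\eta$. Accept if the estimate is at most $2\eta$.
3. While $D^+-D^->\delta D_{\rm fb}$, test the midpoint. Make it the new $D^+$ if it is accepted, and the new $D^-$ otherwise.
4. Let $u$ be the vector produced by the test of $D^+$. Return $\pi(1/u)$.

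*Proof of Theorem 11.* For (a), apply Lemma 12 with $D=D^*$, $\delta=0$, and the vector $x^*$ of Theorem 1.

For (b), we first check that every $D\ge D^*$ is accepted. The vector $u=1/x^*$ lies in $\mathcal B_D$, because $x_i^*\le\lambda_{\min}D^*-1\le b_1$ and $\tau_{\min}u_i\le R(x^*)<D^*$. By (7), $\Phi_D(u)\le0$. So the estimate in the test is at most $2\eta$.

By Theorem 10, the initial interval contains $D^*$. Throughout the search, therefore, $D^-\le D^*$ and $D^+$ is an accepted value. At the end, $D^+\le(1+\delta)D^*$. Acceptance implies $\Phi_{D^+}(u)\le3\eta\le\delta R(1/u)$, so Lemma 12 applies to $x=1/u$. The stated bound follows from $(1+\delta)^2/(1-\delta)\le1+5\delta$, which holds for $\delta\le1/3$.

There are $O(1+\log(1/\epsilon))$ tests. For each we use a standard consequence of the ellipsoid method [12, Section 4.3]. Suppose a convex Lipschitz function on $\mathbb R^n$ can be evaluated to any prescribed number of digits in polynomial time. Then it can be minimized over a rational box to additive accuracy $\eta$ in time polynomial in the encoding length of the box, the logarithm of the Lipschitz constant, and $\log(1/\eta)$.

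These hypotheses hold for $\Phi_D$. The linear program for $C$ is defined on all of $\mathbb R^n$ and can be solved exactly in polynomial time. Its value is convex, and Lipschitz as in Lemma 2. For $u\ge1/b_1$,
$$
\frac d{du}\,u\theta_i(1/u)=\int_0^{1/u}t(D-\kappa_it)e^{-t}\,dt\in[0,D],
$$
and we extend $u\theta_i(1/u)$ to smaller $u$ by its tangent at $1/b_1$. Evaluating it requires only arithmetic and exponentials of negative rationals.

Finally, the integer circulation and its cycle decomposition in Step 4 are computable in polynomial time [10]. ∎

**Remark.** The dependence on $P$ in (a) has the right order. A balanced periodic policy of period $T\le P$ travels for at least $L^*$ per period. Lemma 4 then gives
$$
J_2\ge\frac1\sigma\Big(1+\frac{L^*}{P-L^*}\Big).
$$
On the other hand, taking all $x_i=\sqrt{\sigma A}$ in (5) and using (2) gives $D^*\le(1+\sqrt{\sigma A})^2/\sigma$. So $\sigma D^*\to1$ when all rates are scaled toward zero. For $L=L^*$, the relative excess $2L/(P-L)$ in (a) is thus within a factor of two of the best bound valid for all rates.

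## VI. Conclusion

We solved the balanced mean-delay problem of [1] without the restriction to cyclic policies, both with and without feedback. The shortest tour is replaced by a minimum-cost circulation in the open-loop problem and by an assignment in the feedback problem. Removing the restriction thus lowers the delay and also removes the TSP from the computation.

Two questions remain. Theorem 11 controls the loss caused by a bound on the period, but it does not find the exact optimum under that bound. Also, objectives that weight long delays more heavily depend on the spacing of the visits, and the circulation program does not describe them.

## Appendix

### A. Technical Proofs

*Proof of Lemma 5.* (a) Since $b_1\le b_i$ and $\theta_i\le\theta_1$, we have $q_i(b_1)\le q_1(b_1)=\rho_0\le\rho$. As $q_i$ is decreasing, $\xi_i(\rho)\le b_1$.

(b) For a parameter $\kappa\in(0,\kappa_1]$, let $\theta(x;\kappa)=D(1-e^{-x})+\kappa s(x)$. Its derivative in $x$ is strictly decreasing on $[0,D/\kappa]$. This derivative equals $D>\kappa_1$ at $0$ and equals $\kappa\le\kappa_1$ at $D/\kappa-1$. So it equals $\kappa_1$ at a unique point $c=c(\kappa)\in(0,D/\kappa-1]$. Put
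$$
Y(\kappa)=\theta(c;\kappa)-\kappa_1c.
$$
We claim that $Y/c$ is nonincreasing in $\kappa$.

Implicit differentiation gives
$$
\frac{c'}c=\frac{s'(c)}{(D-\kappa c)\,s''(c)},\qquad Y'=s(c).
$$
Since $Y=\theta(c;\kappa)-c\,\partial_x\theta(c;\kappa)$, we also have
$$
Y=\int_0^ct(D-\kappa t)e^{-t}\,dt\ge(D-\kappa c)\,s'(c)>0.
$$
Direct expansion shows that
$$
s'(c)^2-s(c)s''(c)=e^{-c}\,(2\cosh c-2-c^2)\ge0.
$$
Therefore
$$
\frac{Y'}Y\le\frac{s(c)}{(D-\kappa c)\,s'(c)}\le\frac{s'(c)}{(D-\kappa c)\,s''(c)}=\frac{c'}c,
$$
which proves the claim.

Write $c_i=c(\kappa_i)\le b_i$, and note that $c_1=b_1$. By the claim,
$$
q_i(c_i)=\kappa_1+\frac{Y(\kappa_i)}{c_i}\ge\kappa_1+\frac{Y(\kappa_1)}{c_1}=\rho_0.
$$
So $\xi_i(\rho)\ge c_i$ for all $\rho\in(\kappa_1,\rho_0]$. The concave function $\hat\theta_i(x)-\kappa_1x$ is nonincreasing for $x\ge c_i$, and $\xi_i$ is decreasing in $\rho$. It follows that the positive quantity
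$$
\frac{\rho-\kappa_1}{u_i(\rho)}=\hat\theta_i(\xi_i(\rho))-\kappa_1\xi_i(\rho)
$$
is nondecreasing on $(\kappa_1,\rho_0]$. By homogeneity of $C$,
$$
\frac{G_D(\rho)}{\rho-\kappa_1}=\frac{1/\sigma-\kappa_1}{\rho-\kappa_1}+C\Big(\frac{u(\rho)}{\rho-\kappa_1}\Big)-1.
$$
On $(\kappa_1,\rho_0]$, the first term is strictly decreasing and the second is nonincreasing. If the right side is at most zero at some $\rho<\rho_0$, it is therefore negative at $\rho_0$. ∎

*Proof of (8).* Write $D=D^*$, $\rho=\rho^*$, and $\xi_i=\xi_i(\rho^*)$. Since $\xi_i\le b_i$,
$$
Dh(\xi_i)+\kappa_is(\xi_i)/\xi_i=\rho.
$$
By (2), this gives $(\rho-\kappa_i)/(D-\kappa_i)\le h(\xi_i)\le\rho/D$. In terms of $B(x)=1/h(x)-1$,
$$
\frac{D-\rho}\rho\le B(\xi_i)\le\frac{D-\rho}{\rho-\kappa_i}.
$$
The function $B$ is strictly increasing with $B(0^+)=0$. It is convex, because $B''(x)=e^{-x}s(x)/(1-e^{-x})^3>0$. With $p_k=\kappa_k/\rho\in(0,1)$, we get
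$$
B\big((1-p_k)\xi_k\big)\le(1-p_k)B(\xi_k)\le\frac{D-\rho}\rho\le B(\xi_j).
$$
Hence $u_k\ge(1-p_k)u_j$. For $k\ne l$ we have $p_k+p_l\le1/(\sigma\rho)<1$, so
$$
u_k+u_l\ge(2-p_k-p_l)u_j>u_j.\qquad∎
$$

### B. An Unbounded Gap for Cyclic Policies

Place four stations of rate 1 at the corners of a $1\times\ell$ rectangle, with $\ell\ge1$. Then $1/\sigma=4$, $A=4$, and $L^*=2\ell+2$. Theorem 10 gives $D^*\le8e/(e-1)<13$ for every $\ell$. By (4), every balanced cyclic policy has $J_2\ge L^*=2\ell+2$. The ratio is unbounded as $\ell\to\infty$.

This gain does not require unusually long absences. Theorem 11(a) with $P=2L^*$ gives a periodic policy with $J_2<39$ that returns to every station within time $2L^*$. Every cyclic policy already leaves each station unattended for at least $L^*$.
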